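\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\scG}{\mathscr{G}}
\newcommand{\scK}{\mathscr{K}}
\newcommand{\scL}{\mathscr{L}}
\newcommand{\scP}{\mathscr{P}}
\newcommand{\scR}{\mathscr{R}}
\newcommand{\scS}{\mathscr{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rvP}{\mathsf{P}}
\newcommand{\rvE}{\mathsf{E}}
\newcommand{\Pe}{P_{\mathrm e}}
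\DeclareMathOperator{\var}{\mathsf{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{On the Third-Order Rate Region of Universal Slepian-Wolf Coding for Positive Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan and Kosut located the Slepian-Wolf rate region at blocklength $n$ and fixed error probability to within $O(\frac{\log n}{n})$, using a scheme that does not know the source. Chen, Effros and Kostina later found the $\frac{\log n}{n}$ term for codes designed for a known source. We find this term for universal codes, with remainder $O(\frac1n)$, for finite-alphabet memoryless sources with strictly positive probabilities. For two dependent sources, the optimal coefficients in the three rate constraints are $\frac{|\calX_2|(|\calX_1|-1)-2}{2}$, $\frac{|\calX_1|(|\calX_2|-1)-2}{2}$ and $\frac{|\calX_1||\calX_2|-3}{2}$. The last one drops by exactly $\frac12$ near a corner point, provided that the source described there at its full entropy is not uniform. One deterministic code per blocklength and rate pair attains all these coefficients, and none can be lowered on any open set of sources. For any number of encoders and non-uniform marginals, we find the coefficients at every boundary point whose tight constraints are nested. The results follow from a system of Kraft-type inequalities that describes which error probabilities a single code can achieve simultaneously, up to $O(\frac1{\sqrt n})$, on a compact set of nondegenerate sources.
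\end{abstract}

\section{Introduction}
In {\em distributed lossless source coding}, correlated sources are compressed separately and recovered jointly. Slepian and Wolf (SW)~\cite{sw73} determined the rates at which this can be done as the blocklength $n$ grows. At a finite blocklength and a fixed error probability $\epsilon$, two corrections to these rates arise. One comes from the fluctuations of the source. The other appears when the code must be {\em universal}, that is, designed without knowledge of the source distribution.

Both are understood for a single positive, non-uniform source on an alphabet $\calX$, with entropy $H$ and varentropy $V$. The best rate is
\begin{equation}
H+\sqrt{\frac Vn}\,\mathrm Q^{-1}(\epsilon)+\nu\,\frac{\log n}{n}+O\Big(\frac1n\Big),
\end{equation}
where $\nu=-\frac12$ if the distribution is known~\cite{strassen,KV14} and $\nu=\frac{|\calX|-3}{2}$ if it is not~\cite{KS17}. Thus the third-order term is the first one affected by universality.

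For two positive, dependent sources, Tan and Kosut~\cite[Theorem~1]{TK14} bounded the optimal region by sets of the form
\begin{equation}\label{eq:intro}
\begin{bmatrix}R_1\\R_2\\R_1+R_2\end{bmatrix}\in
\begin{bmatrix}H(X_1|X_2)\\H(X_2|X_1)\\H(X_1,X_2)\end{bmatrix}
+\frac{\scS(\bV,\epsilon)}{\sqrt n}+\frac{\log n}{n}\,\bnu ,
\end{equation}
where $\scS(\bV,\epsilon)$ is a Gaussian quantile set. Their outer bound has $\bnu=-\bone$. Their inner bound is universal and has $\bnu=(|\calX_1||\calX_2|+\kappa+\frac32)\bone$, with a source-dependent $\kappa>0$. Chen, Effros and Kostina~\cite{CEK20} showed that $\bnu=-\frac12\bone$ is exact when the code may depend on the source. In this paper we determine $\bnu$ while keeping universality. The answer differs from one constraint to another, and it also changes along the boundary.

\subsection{Summary of Main Results}
All sources are memoryless, with finite alphabets and positive probabilities. We have three main results.
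\begin{enumerate}
\item For two dependent sources, the smallest universally attainable vector in~\eqref{eq:intro}, allowing an $O(\frac1n)$ remainder, is
\begin{equation}\label{eq:nu2}
\bnu^*=\tfrac12\big[\,|\calX_2|(|\calX_1|-1)-2,\ \ |\calX_1|(|\calX_2|-1)-2,\ \ |\calX_1||\calX_2|-3\,\big]^T .
\end{equation}
Within $O(\frac1{\sqrt n})$ of the corner $(H(X_1|X_2),H(X_2))$, the optimal last entry is smaller by $\frac12$ if $X_2$ is not uniform, and symmetrically at the other corner (Corollary~\ref{cor:two}).

\item For $L$ encoders, consider a boundary point whose tight constraints are indexed by nested sets $S_1\subsetneq\dots\subsetneq S_k$. Under a regularity condition that holds when no marginal is uniform, the optimal coefficient in the $i$-th constraint is $\frac{d_{S_i}-i-1}{2}$, where $d_S$ is the number of free parameters of $p_{X_S|X_{S^c}}$ (Theorem~\ref{thm:main}). No code can do better by an unbounded number of nats except on a vanishing fraction of the relevant sources (Theorem~\ref{thm:most}).

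\item On compact sets of nondegenerate sources, we characterize up to $O(\frac1{\sqrt n})$ the trade-off among the error probabilities of one code under different sources (Theorem~\ref{thm:kraft}). The other results are deduced from this one by counting.
\end{enumerate}

\subsection{Related Work}
The second-order SW region is due to Tan and Kosut~\cite{TK14} and, independently, Nomura and Han~\cite{NH14}. The known-source third-order region is~\cite[Theorem~20]{CEK20}. That theorem also covers sources that we exclude, such as those on countable alphabets. For our sources it is the special case of Theorem~\ref{thm:kraft} in which all weight sits on one point. Universal SW codes were studied at the level of error exponents by Csisz\'ar~\cite{Csi82}, a scale at which logarithmic terms are invisible.

The closest universal results concern one encoder. Kosut and Sankar~\cite{KS17} found the third-order term and explained it by the dimension of a level set of the entropy. Iri and Kosut~\cite{IK19} extended it to exponential families. Our dimension count extends their explanation to several coupled constraints. Converses that hold for most sources go back to Rissanen~\cite{Ris84}; see also~\cite{MF95}.

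Our decoder merges ranked lists, an idea of Feder and Lapidoth~\cite{FL98}. Combining one rate-adjusted metric per error type through an extremum was proposed for the multiple-access channel by Merhav~\cite{Mer13}. Those works allow subexponential losses in error probability, whereas we must weight the lists so that only $O(1)$ nats are wasted. Our converse is a localized form of the argument of Miyake and Kanaya~\cite{MK95}. As in~\cite{TK14}, Gaussian approximations come from Bentkus' theorem~\cite{Ben03}.

\subsection{Paper Organization}
Section~\ref{sec:main} states and interprets the results. Section~\ref{sec:open} lists what remains open. Section~\ref{sec:proofs} begins with a preliminary approximation result and then proves the theorems. Auxiliary proofs are in the appendices.

\subsection{Notation}
Logarithms are natural, $[L]=\{1,\dots,L\}$, $\|\cdot\|$ is the Euclidean norm, and vector inequalities are componentwise. We write $\Phi$ for the standard Gaussian distribution function and $\mathrm Q=1-\Phi$. The alphabets $\calX_1,\dots,\calX_L$ are finite and have at least two letters each. For $S\subseteq[L]$, let $\calX_S=\prod_{l\in S}\calX_l$, where $\calX_\emptyset$ is a singleton, and let $\calX=\calX_{[L]}$. The subscript $S$ on a letter, a sequence $\bx\in\calX^n$ or a distribution denotes its projection or marginal. The type of $\bx$ is $P_{\bx}$, the type class of $Q$ is $\calT_Q$, and $\scP_m(\calX)$ is the set of types with denominator $m$.

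The constants $B$ and $C$ may change from line to line. Unless stated otherwise, they and the meaning of ``large $n$'' depend only on the alphabets and on the fixed parameters of the statement, such as $\scK$, $A$ and $\epsilon$. They never depend on the code, its sizes or the particular source in $\scK$.

\section{Third-Order Asymptotics of Universal Distributed Source Coding}\label{sec:main}

\subsection{Definitions}
A {\em source} is a distribution $p$ on $\calX$. It is {\em positive} if $p(x)>0$ for all $x$. Let $\bX\sim p^n$. The vectors $\bR,\bH,\bZ,\bnu$ below are indexed by the nonempty sets $S\subseteq[L]$.

\begin{definition}
A {\em code} with blocklength $n$ and sizes $M_1,\dots,M_L$ consists of encoders $f_l:\calX_l^n\to[M_l]$ and a decoder $\varphi:\prod_l[M_l]\to\calX^n$. Its rate vector $\bR$ has entries $R_S=\frac1n\sum_{l\in S}\log M_l$. Its error probability under $p$ is $\Pe(p)=\rvP(\varphi(f_1(\bX_1),\dots,f_L(\bX_L))\ne\bX)$.
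\end{definition}

\begin{definition}
For positive $p$, let $h_S^p(x)=-\log p(x_S|x_{S^c})$. Let $\bH(p)$ and $\bV(p)$ be the mean and covariance matrix of $(h_S^p(X))_S$, so that $H_S(p)=H(X_S|X_{S^c})$. For $\bZ\sim\mathcal N(\mathbf 0,\bV(p))$, put $F_p(\bz)=\rvP(\bZ\le\bz)$ and $\scS(\bV(p),\epsilon)=\{\bz:F_p(\bz)\ge1-\epsilon\}$. Define
\begin{equation}
\scR_p(n,\epsilon;\bnu,c):=\bH(p)+\frac{\scS(\bV(p),\epsilon)}{\sqrt n}+\frac{\log n}{n}\,\bnu+\frac cn\,\bone .
\end{equation}
\end{definition}
This region shrinks as $\bnu$ or $c$ increases. The asymptotic SW region is given by the constraints $R_S\ge H_S(p)$.

\begin{definition}
A {\em chain} is a possibly empty family $\calC=\{S_1\subsetneq\dots\subsetneq S_k\}$ of nonempty subsets of $[L]$. A source is {\em $\calC$-regular} if it is positive and, with $S_0=\emptyset$ and $H_\emptyset=0$,
\begin{equation}\label{eq:regular}
H_{S_j}(p)-H_{S_{j-1}}(p)=H(X_{S_j\setminus S_{j-1}}|X_{S_j^c})<\log|\calX_{S_j\setminus S_{j-1}}|,\qquad 1\le j\le k .
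\end{equation}
It is {\em nondegenerate} if it is regular for every one-element chain. A set $\scK$ is {\em $\calC$-admissible} if it is compact and consists of nondegenerate $\calC$-regular sources.
\end{definition}
A positive source in which no $X_l$ is uniform is regular for every chain. For $L=2$, every positive dependent source is nondegenerate.

Chains describe the boundary of the SW region. If neither of $S,T$ contains the other, then
\[
H_{S\cup T}+H_{S\cap T}-H_S-H_T=I(X_{S\setminus T};X_{T\setminus S}|X_{(S\cup T)^c}).
\]
When this quantity is positive, $S$ and $T$ cannot both be tight, because $R_S+R_T=R_{S\cup T}+R_{S\cap T}$. It is a nonzero real-analytic function of $p$. Hence, for almost every source, the tight constraints form a chain at every boundary point.

\begin{definition}\label{def:attain}
Fix $\epsilon\in(0,1)$, a chain $\calC$ and a $\calC$-admissible set $\scK$. For a code and a number $A>0$, define the {\em layer}
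\begin{equation}
\scL:=\big\{p\in\scK:\ |R_S-H_S(p)|\le A/\sqrt n\ \text{ for all }S\in\calC\big\}.
\end{equation}
The code {\em serves} $(\bnu,c)$ if $\Pe(p)\le\epsilon$ for every $p\in\scL$ such that $\bR\in\scR_p(n,\epsilon;\bnu,c)$. The vector $\bnu$ is {\em universally attainable near $\calC$} if for every $A$ there is a $c$ such that, for all large $n$ and all sizes, some code serves $(\bnu,c)$.
\end{definition}
For $\calC=\emptyset$ we have $\scL=\scK$, so the rates are unrestricted. We then say that $\bnu$ is {\em globally attainable}.

Let $d_S:=|\calX_{S^c}|(|\calX_S|-1)$ and $d:=d_{[L]}=|\calX|-1$. Define
\begin{equation}\label{eq:nu}
\nu^{\calC}_S:=\begin{cases}\frac12(d_S-i-1),&S=S_i\in\calC,\\[2pt] \frac12(d_S-2),&S\notin\calC .\end{cases}
\end{equation}

Finally, let $m=\lceil\sqrt n\rceil$ and $\scG=\scP_m(\calX)$. Fix a rounding map $p\mapsto\bar p\in\scG$ with $|\bar p(x)-p(x)|\le1/m$ for all $x$. A {\em cell} is the set of sources rounded to one point of $\scG$.

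\begin{definition}
A {\em weight system} $\bw$ consists of functions $w_S:\scG\to[0,1]$ such that
\begin{equation}\label{eq:kraft}
\sum_{q\in\scG:\ q_{S^c}=b}w_S(q)\le1\qquad\text{for all }S\text{ and all }b\in\scP_m(\calX_{S^c}).
\end{equation}
Its {\em error profile} at rate vector $\bR$ is
\begin{equation}\label{eq:profile}
E_{\bw}(p):=1-F_p\Big(\frac{\ba-n\bH(p)}{\sqrt n}\Big),\qquad a_S:=nR_S+\tfrac12\log n+\log w_S(\bar p),
\end{equation}
with $E_{\bw}(p)=1$ if some $w_S(\bar p)$ is zero.
\end{definition}

\subsection{Main Results and Interpretation}

\begin{theorem}[Universal Third-Order Region]\label{thm:main}
Let $\epsilon\in(0,1)$, let $\calC$ be a chain and let $\scK$ be $\calC$-admissible.
\begin{enumerate}
\item[(a)] The vector $\bnu^{\calC}$ is universally attainable near $\calC$. It is attained by a family of deterministic codes, one for each $(n,M_1,\dots,M_L)$, that does not depend on $\epsilon$, $\calC$, $\scK$ or $A$.
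\item[(b)] Suppose that $\calC\ne\emptyset$ and that, for some $p^*$ in the interior of $\scK$, the SW region of $p^*$ has a point at which exactly the constraints in $\calC$ are tight. Then every $\bnu$ that is universally attainable near $\calC$ satisfies $\nu_S\ge\nu_S^{\calC}$ for all $S\in\calC$. Moreover, there are constants $A$ and $c_0$ such that for every large $n$ there are sizes at which no code serves $(\bnu^{\calC},c_0)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Two Encoders]\label{cor:two}
Let $L=2$ and $\epsilon\in(0,1)$. Let $\scK$ be a compact set of positive dependent sources with nonempty interior. Then $\bnu$ is globally attainable if and only if $\bnu\ge\bnu^*$, where $\bnu^*$ is given by~\eqref{eq:nu2}. If $X_2$ is non-uniform throughout $\scK$, then near the corner $\calC=\{\{1\},\{1,2\}\}$ the smallest attainable pair $(\nu_{\{1\}},\nu_{\{1,2\}})$ is $(\nu^*_{\{1\}},\ \nu^*_{\{1,2\}}-\frac12)$.
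\end{corollary}
This follows from Theorem~\ref{thm:main}. For dependent sources the SW region has three edges and two corners, and a globally attainable vector is attainable near each one-element chain.

\begin{theorem}[Converse for Most Sources]\label{thm:most}
Let $\calC$ be a chain of length $k\ge1$, let $\scK$ be $\calC$-admissible and let $A>0$. For large $n$, every code and every $\tau\ge0$, all $p\in\scL$ outside at most $Ce^{-\tau}n^{(d-k)/2}$ cells satisfy
\begin{equation}\label{eq:most}
1-\Pe(p)\le\rvP\Big(Z_S\le\sqrt n\,(R_S-H_S(p))-\frac{\nu_S^{\calC}\log n-\tau}{\sqrt n}\ \text{ for all }S\in\calC\Big)+\frac C{\sqrt n}.
\end{equation}
The constant $C$ does not depend on $\tau$.
\end{theorem}

\begin{theorem}[Achievable Error Profiles]\label{thm:kraft}
Let $\scK$ be a compact set of nondegenerate sources. There is a constant $C$ such that the following hold for large $n$ and all sizes.
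\begin{enumerate}
\item[(a)] For every weight system $\bw$ there is a deterministic code with $\Pe(p)\le E_{\bw}(p)+C/\sqrt n$ for all $p\in\scK$. The code does not depend on $\scK$, and its encoders do not depend on $\bw$.
\item[(b)] For every code there is a weight system $\bw$ with $\Pe(p)\ge E_{\bw}(p)-C/\sqrt n$ for all $p\in\scK$.
\end{enumerate}
\end{theorem}

\subsubsection{Discussion of the Theorems}
Given $\bx_{S^c}$, a code can recover at most $e^{nR_S}$ sequences $\bx_S$. The weight $w_S(q)$ is the share of this budget that is spent on sources near $q$. Only sources with the same $S^c$-marginal compete for it, which explains~\eqref{eq:kraft}.

Now let $S=S_i\in\calC$. Fixing the $S^c$-marginal leaves $d_S$ parameters. In the layer, the rates determine $H_{S_1},\dots,H_{S_i}$, which removes $i$ of them. The later entropies remove none, since $H_{S_j}-H_{S_i}$ is a function of the $S^c$-marginal for $j>i$. So about $n^{(d_S-i)/2}$ cells share the budget, and the known-source coefficient $-\frac12$ increases by $\frac{d_S-i}{2}$.

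The exceptional cells in Theorem~\ref{thm:most} are unavoidable, because a code may be tuned to any one source. In the setting of Theorem~\ref{thm:main}(b), its proof shows that the layer meets at least a constant times $n^{(d-k)/2}$ cells. Thus a saving of $\tau+O(1)$ nats is possible only on a fraction $O(e^{-\tau})$ of them.

\subsubsection{Comparison with Earlier Regions}
For two binary sources, the inner bound of~\cite{TK14} has a coefficient larger than $\frac{11}{2}$ in each constraint. The optimal universal vector is $(0,0,\frac12)$, and the last entry becomes $0$ near the corners when the marginals are not uniform.

For a known source $p$, take $w_S(\bar p)=1$ in Theorem~\ref{thm:kraft}(a), and use $w_S\le1$ in part (b). Together with Lemma~\ref{lem:prelim}(d) below, this gives the coefficient $-\frac12$ of~\cite{CEK20}. The encoders are the same for every $\bw$, so the entire logarithmic cost of universality is due to the decoder's ignorance of the source.

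\subsubsection{Comments on Corner Points}
Corners are cheaper because a given rate pair is a corner for a set of sources of codimension two, whereas it lies on the sum-rate edge for a set of codimension one. The decoder can give the smaller set a constant share of its budget, at a cost of $O(1)$ nats to all other sources. Between the two regimes the coefficient changes continuously.

\begin{proposition}[Crossover]\label{prop:cross}
Let $L=2$, $0<\alpha<\frac12$ and $A>0$. Let $\scK$ be a compact set of positive dependent sources with $X_2$ non-uniform. Consider the sources $p\in\scK$ with
\[
|R_1+R_2-H(X_1,X_2)|\le An^{-1/2},\qquad n^{\alpha-1/2}\le R_1-H(X_1|X_2)\le2n^{\alpha-1/2},
\]
and put
\[
\epsilon_\alpha(p):=\mathrm Q\bigg(\frac{n(R_1+R_2-H(X_1,X_2))-(\frac{d-3}{2}+\alpha)\log n}{\sqrt{n\var(\log p(X_1,X_2))}}\bigg).
\]
For large $n$, the codes of Theorem~\ref{thm:main}(a) satisfy $\Pe(p)\le\epsilon_\alpha(p)+C\frac{\log\log n}{\sqrt n}$ for all these sources. For every code and every $\tau\ge0$, all these sources outside at most $e^{-\tau}n^{(d-2)/2+\alpha}$ cells satisfy $\Pe(p)\ge\epsilon_\alpha(p)-C\frac{1+\tau}{\sqrt n}$.
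\end{proposition}

\section{Discussion and Open Problems}\label{sec:open}
We have determined the logarithmic term of the universal SW region for the positive, regular sources described above. Three questions remain. First, we bound the $\frac1n$ term from both sides but do not identify its constant. Second, the two bounds in Proposition~\ref{prop:cross} differ by $O(\log\log n)$ nats. Third, we do not treat sources with zero probabilities, and we do not determine the coefficient at corners where~\eqref{eq:regular} fails. For nondegenerate sources, the global inner bound still applies at such corners.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{A Preliminary Result}
Regularity is an open condition. Hence, for large $n$, the points $\bar p$ with $p\in\scK$ lie in a fixed compact set with the same regularity properties as $\scK$. The entropies are Lipschitz on this set. We use these facts without further comment.

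Comparison with a sum over the integer lattice gives a constant $\Gamma$, depending only on $|\calX|$, such that for every $T\subseteq[L]$ and every distribution $P$ on $\calX_T$,
\begin{equation}\label{eq:Gamma}
\sum_{b\in\scP_m(\calX_T)}e^{-m\|P-b\|}\le\Gamma .
\end{equation}
For a source $p$, define
\[
\xi(\bx):=\sqrt n\,(P_{\bx}-p),\qquad \zeta(\bx):=1+\|\xi(\bx)\|,\qquad
\imath_S^p(\bx):=-\log p^n(\bx_S|\bx_{S^c})=nH_S(p)+\sqrt n\,\langle h_S^p,\xi(\bx)\rangle .
\]
When the argument is $\bX\sim p^n$, we write simply $\xi$, $\zeta$ and $\imath_S$. The next lemma shows that rounding the source changes log-likelihoods by $O(\zeta)$, and that such changes cost only $O(1/\sqrt n)$ in probability.

\begin{lemma}\label{lem:prelim}
Let $\scK$ be a compact set of nondegenerate sources. For large $n$ and all $p\in\scK$:
\begin{enumerate}
\item[(a)] $\big|\rvP(\imath_S\le a_S\text{ for all }S)-F_p((\ba-n\bH(p))/\sqrt n)\big|\le C/\sqrt n$ for every real vector $\ba$.
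\item[(b)] $\rvP(|\imath_S-a|\le u\zeta)\le C(1+u)/\sqrt n$ for all $S$, $a\in\bbR$ and $u\ge0$.
\item[(c)] $m\|P_{\bx_T}-\bar p_T\|+\big|\log\bar p_T^{\,n}(\bx_T)-\log p_T^n(\bx_T)\big|\le C\zeta(\bx)$ for all $\bx$ and all $T\subseteq[L]$.
\item[(d)] For each $\epsilon\in(0,1)$ there is $\gamma=\gamma(\epsilon,\scK)>0$ such that, for all $\bz$ and $0\le t\le1$,
\begin{align*}
F_p(\bz)\ge1-\epsilon\ &\Longrightarrow\ F_p(\bz+t\bone)\ge1-\epsilon+\gamma t,\\
F_p(\bz)\le1-\epsilon\ &\Longrightarrow\ F_p(\bz-t\bone)\le1-\epsilon-\gamma t .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Bentkus' theorem~\cite{Ben03} states the following. If $U_1,\dots,U_n\in\bbR^d$ are i.i.d.\ with zero mean and identity covariance, then $n^{-1/2}\sum_jU_j$ and a standard Gaussian vector give every convex Borel set the same probability, up to $400d^{1/4}\rvE\|U_1\|^3/\sqrt n$.

The vector $\xi$ is a normalized sum of bounded i.i.d.\ vectors in the $d$-dimensional space of zero-sum vectors. Its covariance $\Sigma=\mathrm{diag}(p)-pp^T$ has eigenvalues in $[\min_xp(x),1]$ on that space. By whitening, $\xi$ may therefore be replaced by $G\sim\mathcal N(\mathbf 0,\Sigma)$ on any convex set, at a cost of $C/\sqrt n$. Since $(\langle h^p_S,G\rangle)_S\sim\mathcal N(\mathbf 0,\bV(p))$, part (a) follows, whether or not $\bV(p)$ is singular.

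For (b), the complement of the event is the disjoint union of the two sets $\{\pm(\imath_S-a)>u\zeta\}$, which are convex in $\xi$. It thus suffices to prove
\begin{equation}\label{eq:anti}
\rvP\big(|Y-y|\le\eta(1+\|G\|)\big)\le C\eta\qquad(y\in\bbR,\ \eta\ge0),
\end{equation}
where $Y=\langle h_S^p,G\rangle$. Nondegeneracy means that $h_S^p$ is not a function of $x_{S^c}$ alone. So the variance $\sigma^2$ of $Y$ is bounded away from $0$ and $\infty$ on $\scK$. Write $G=Y\Sigma h_S^p/\sigma^2+G'$. Then $G'$ is independent of $Y$, $\rvE\|G'\|\le1$ and $\|G\|\le\|G'\|+|Y|/\sigma$. The event in~\eqref{eq:anti} implies that
\[
|Y-y|\le2\eta(1+\|G'\|)\qquad\text{or}\qquad|Y-y|\le\theta|Y|,\quad\theta:=2\eta/\sigma .
\]
Conditioning on $G'$ bounds the probability of the first event by $C\eta$. For the second we may assume $\theta\le\frac12$ and $y\ne0$. It then forces $\big|\log|Y|-\log|y|\big|\le2\theta$, and the density of $\log|Y|$ is at most $1$. This proves (b).

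In (c), the bound on the first term is the triangle inequality. For the second, put $\phi=\log(\bar p_T/p_T)$, so that $\|\phi\|\le C/\sqrt n$. The log-likelihood ratio equals $\sqrt n\langle\xi_T,\phi\rangle-nD(p_T\|\bar p_T)$, and $D(p_T\|\bar p_T)\le\chi^2(p_T\|\bar p_T)\le C/n$.

For (d) we use the Gaussian isoperimetric inequality~\cite{Bor75}: the $r$-neighborhood of a set of standard Gaussian measure $\Phi(s)$ has measure at least $\Phi(s+r)$. Write $\bZ=\bV(p)^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian. The rows of $\bV(p)^{1/2}$ have norm at most $C$, so
\[
\Phi^{-1}(F_p(\bz+t\bone))\ge\Phi^{-1}(F_p(\bz))+t/C\qquad(t\ge0).
\]
Both implications follow.
\end{proof}

\subsection{Proof of the Characterization of Error Profiles (Theorem~\ref{thm:kraft})}

\subsubsection{Achievability}
For an $n$-type $Q$ on $\calX$, define its {\em loads}
\[
\lambda_S(Q):=e^{-nR_S}\,\frac{|\calT_Q|}{|\calT_{Q_{S^c}}|},\qquad\lambda_\emptyset(Q):=1 .
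\]
The ratio counts the extensions of a sequence in $\calT_{Q_{S^c}}$ to a sequence in $\calT_Q$. Call $\bx'$ an {\em $S$-rival} of $\bx$ if $\{l:\bx'_l\ne\bx_l\}=S$ and $f_l(\bx_l')=f_l(\bx_l)$ for all $l$.

A bound on the average error of random binning would give a different code for each source. The following lemma, proved in Appendix~\ref{app:bin}, gives one set of encoders for all sources.

\begin{lemma}\label{lem:bin}
For all $n$ beyond a threshold depending only on the alphabets, and for all sizes, there are encoders with the following property. Suppose that $|\calT_{Q_l}|\ge e^{\sqrt n}$ for every $l$, and that $\lambda_T(Q')\le1$ for every $T$. Then, for every $S$, the fraction of $\bx\in\calT_Q$ having an $S$-rival of type $Q'$ is at most $\lambda_S(Q')+(n+1)^{-|\calX|-1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}(a)]
{\em Encoding}: Use the encoders of Lemma~\ref{lem:bin}.

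{\em Decoding}: For $q\in\scG$, define the rank
\[
r_S^q(\bx):=\big|\{\bx':\ \bx'_{S^c}=\bx_{S^c},\ q^n(\bx')\ge q^n(\bx)\}\big|,
\]
and define the scores
\begin{equation}\label{eq:score}
s_S(\bx):=\min_{q\in\scG}\frac{\Gamma\,r_S^q(\bx)\,e^{m\|P_{\bx_{S^c}}-q_{S^c}\|}}{w_S(q)\,e^{nR_S}},\qquad s(\bx):=\max_Ss_S(\bx),
\end{equation}
where a term with $w_S(q)=0$ is infinite. The decoder outputs a sequence of smallest score $s$ among those consistent with the received indices. The score depends only on the type, so we also write $s(Q)$.

{\em Analysis of error probability}: Fix $\bx_{S^c}$. For any $r\ge0$, at most $r$ sequences $\bx_S$ have $r_S^q(\bx)\le r$, because the rank of the least likely one counts all of them. Hence the number of $\bx_S$ with $s_S(\bx)\le t$ is at most
\[
\frac{t\,e^{nR_S}}{\Gamma}\sum_{b}e^{-m\|P_{\bx_{S^c}}-b\|}\sum_{q:\,q_{S^c}=b}w_S(q)\le t\,e^{nR_S},
\]
by~\eqref{eq:kraft} and~\eqref{eq:Gamma}. In terms of types, for all $Q$, $S$ and $t\ge0$,
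\begin{equation}\label{eq:load}
\sum_{Q':\ Q'_{S^c}=Q_{S^c},\ s(Q')\le t}\lambda_S(Q')\le t .
\end{equation}
In particular, a type with score at most $1$ has all its loads at most $1$.

Fix $p\in\scK$ and put $q=\bar p$. We may assume that every $w_S(q)$ is positive. Let $\calA=\{\bx:P_{\bx}\ge p/2\}$. Hoeffding's inequality gives $\rvP(\calA^c)\le C/n$. For large $n$, every type $Q$ occurring in $\calA$ satisfies $|\calT_{Q_l}|\ge e^{\sqrt n}$ for all $l$, since $H(Q_l)$ is bounded away from zero.

An error on $\bx\in\calT_Q$ requires, for some $S$, an $S$-rival whose type $Q'$ satisfies $Q'_{S^c}=Q_{S^c}$ and $s(Q')\le s(Q)$. There are at most $(n+1)^{|\calX|}$ types. So if $Q$ occurs in $\calA$ and $s(Q)\le1$, Lemma~\ref{lem:bin} and~\eqref{eq:load} give
\begin{equation}\label{eq:typeerr}
\rvP(\text{error}\mid P_{\bX}=Q)\le2^L\big(s(Q)+1/n\big).
\end{equation}

We next bound the rank of $\bx\in\calA$, by the argument of~\cite[Lemma~47]{PPV10}. Draw $\bX'_S\sim q^n(\cdot|\bx_{S^c})$ and let $I'=\imath_S^q(\bX_S',\bx_{S^c})$. This is a sum of $n$ independent, uniformly bounded terms. For large $n$ we have $P_{\bx}\ge q/4$, so nondegeneracy and compactness give
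\[
\var(I')\ge\tfrac n4\,\rvE_q\big[\var_q(h_S^q(X)|X_{S^c})\big]\ge n/C .
\]
By the scalar Berry-Esseen theorem, $I'$ lies in any given unit interval with probability at most $C/\sqrt n$. Summing over unit intervals,
\[
r_S^q(\bx)=\rvE\big[e^{I'}1\{I'\le\imath_S^q(\bx)\}\big]\le\frac C{\sqrt n}\,e^{\imath_S^q(\bx)} .
\]
Insert this in~\eqref{eq:score} and apply Lemma~\ref{lem:prelim}(c) with $T=[L]$ and $T=S^c$. With $a_S$ as in~\eqref{eq:profile}, we obtain on $\calA$
\[
\log s_S(\bX)\le Y_S:=\imath_S-a_S+B\zeta .
\]
Each $Y_S$ is a function of the type, so~\eqref{eq:typeerr} yields
\[
\Pe(p)\le\rvP(Y_S>0\text{ for some }S)+2^L\sum_S\rvE\big[e^{Y_S}1\{Y_S\le0\}\big]+\frac Cn .
\]
By Lemma~\ref{lem:prelim}(a) and (b), the first term is at most
\[
\rvP(\imath_S>a_S\text{ for some }S)+\sum_S\rvP(|\imath_S-a_S|\le B\zeta)\le E_{\bw}(p)+\frac C{\sqrt n}.
\]
Since $\zeta\ge1$, splitting according to $-j-1<Y_S\le-j$ gives
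\[
\rvE\big[e^{Y_S}1\{Y_S\le0\}\big]\le\sum_{j\ge0}e^{-j}\,\rvP\big(|\imath_S-a_S+j|\le(B+1)\zeta\big)\le\frac C{\sqrt n}.
\]
No constant depends on $\bw$, and part (a) follows.
\end{proof}

\subsubsection{Converse}
We read the weights off the set of correctly decoded sequences.
\begin{proof}[Proof of Theorem~\ref{thm:kraft}(b)]
Let $\mathcal B\subseteq\calX^n$ be that set. We may assume that it is nonempty. Define
\begin{equation}
w_S(q):=\frac{e^{-nR_S}}{\Gamma}\sum_{\bx\in\mathcal B}q_{S^c}^n(\bx_{S^c})\,e^{-m\|P_{\bx}-q\|}.
\end{equation}
Distinct elements of $\mathcal B$ have distinct index tuples. Hence at most $e^{nR_S}$ of them share a given $\bx_{S^c}$. By~\eqref{eq:Gamma},
\[
\sum_{q:\,q_{S^c}=b}w_S(q)\le e^{-nR_S}\sum_{\bx\in\mathcal B}b^n(\bx_{S^c})\le1 ,
\]
so $\bw$ is a weight system.

Fix $p\in\scK$ and put $q=\bar p$. Then $w_S(q)>0$. By Lemma~\ref{lem:prelim}(c), there is a constant $B$ such that
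\[
p_{S^c}^n(\bx_{S^c})\,e^{-B\zeta(\bx)}\le q_{S^c}^n(\bx_{S^c})\,e^{-m\|P_{\bx}-q\|}\qquad\text{for all }\bx .
\]
Since $p^n(\bx)=p_{S^c}^n(\bx_{S^c})e^{-\imath_S^p(\bx)}$, it follows that
\[
\rvP(\bX\in\mathcal B,\ \imath_S>a_S+B\zeta)\le e^{-a_S}\,\Gamma e^{nR_S}w_S(q)=\frac\Gamma{\sqrt n}.
\]
Therefore
\[
1-\Pe(p)\le\rvP(\imath_S\le a_S\text{ for all }S)+\sum_S\rvP(|\imath_S-a_S|\le B\zeta)+\frac{2^L\Gamma}{\sqrt n}.
\]
By Lemma~\ref{lem:prelim}(a) and (b), the right side is at most $1-E_{\bw}(p)+C/\sqrt n$.
\end{proof}

\subsection{Proofs of the Third-Order Results (Theorems~\ref{thm:main} and~\ref{thm:most})}
Both directions use the following count, proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let $\calC=\{S_1\subsetneq\dots\subsetneq S_k\}$ with $k\ge1$, let $S_k\subseteq U\subseteq[L]$, and let $\scK$ be a compact set of $\calC$-regular sources. At each point of $\scK$, the differentials of $H_{S_1},\dots,H_{S_k}$ are linearly independent on the space of directions that preserve the $U^c$-marginal. Moreover, for each $D>0$ there is a $C$ such that, for all $m$, $b$ and $y_1,\dots,y_k$,
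\[
\big|\{q\in\scP_m(\calX)\cap\scK:\ q_{U^c}=b,\ |H_{S_j}(q)-y_j|\le D/m\text{ for all }j\}\big|\le C\,m^{d_U-k}.
\]
\end{lemma}

\subsubsection{Achievability}
It suffices to choose a good weight system.
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
{\em Choice of weights}: Let $\omega(u)=[(1+|u|)\log^2(e+|u|)]^{-1}$, which is summable over $u\in\mathbb Z$. Put $u_T(q)=\lfloor m(R_T-H_T(q))\rfloor$.

For each nonempty chain $\calD$, fix compact sets $\scK_{\calD,j}$, $j\ge1$, of $\calD$-regular sources, such that every compact set of $\calD$-regular sources lies in the interior of one of them. Let $S$ be the largest element of $\calD$. Partition $\scG\cap\scK_{\calD,j}$ into classes according to the value of $(q_{S^c},(u_T(q))_{T\in\calD})$, and let $N_{\calD,j}(q)$ be the size of the class of $q$. Define
\begin{equation}\label{eq:weights}
w_S(q):=\frac1\Omega\sum_{\calD:\ \max\calD=S}\ \ \sum_{j:\ q\in\scK_{\calD,j}}\frac{2^{-j}}{N_{\calD,j}(q)}\prod_{T\in\calD}\omega(u_T(q)),
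\end{equation}
where $\Omega$ is the number of chains multiplied by $(\sum_u\omega(u))^L$. Summing first within classes and then over the values $u_T$ verifies~\eqref{eq:kraft}. We use the code that Theorem~\ref{thm:kraft}(a) associates with $\bw$. It depends only on $n$, the sizes and the alphabets.

{\em Analysis of error probability}: Put $t_T=\sqrt n\,|R_T-H_T(p)|$, so that $|u_T(\bar p)|\le C(1+t_T)$. Suppose that all sources in $\scK$ are $\calD$-regular and that $\max\calD=S$. For a fixed $j$ and large $n$, every $\bar p$ with $p\in\scK$ lies in $\scK_{\calD,j}$. Lemma~\ref{lem:count} with $U=S$ gives $N_{\calD,j}(\bar p)\le Cm^{d_S-|\calD|}$. Keeping this one term of~\eqref{eq:weights},
\begin{equation}\label{eq:wbound}
-\log w_S(\bar p)\le\frac{d_S-|\calD|}{2}\log n+\sum_{T\in\calD}\big[\log(1+t_T)+2\log\log(e+t_T)\big]+C .
\end{equation}

Let $p\in\scL$ and $\bz=\sqrt n(\bR-\bH(p))-\bnu^{\calC}\frac{\log n}{\sqrt n}$. For $S=S_i\in\calC$, apply~\eqref{eq:wbound} with $\calD=\{S_1,\dots,S_i\}$. Each $t_T$ is then at most $A$. For $S\notin\calC$, apply it with $\calD=\{S\}$. The bracket is then at most $3t_S\le C(1+|z_S|)$. In both cases,
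\[
\frac{a_S-nH_S(p)}{\sqrt n}\ge z_S-\eta(1+|z_S|),\qquad\eta=\frac C{\sqrt n}.
\]
For $\eta\le\frac12$, the density of $Z_S$ on the interval $[z-\eta(1+|z|),z]$ is at most $Ce^{-z^2/C}$. This interval thus has probability at most $C\eta$, uniformly in $z$. Hence
\[
\Pe(p)\le E_{\bw}(p)+\frac C{\sqrt n}\le1-F_p(\bz)+\frac{C_1}{\sqrt n}
\]
for a constant $C_1$. Take $c=C_1/\gamma$. If $\bR\in\scR_p(n,\epsilon;\bnu^{\calC},c)$, then $F_p(\bz-c\bone/\sqrt n)\ge1-\epsilon$. Lemma~\ref{lem:prelim}(d) gives $F_p(\bz)\ge1-\epsilon+C_1/\sqrt n$, and so $\Pe(p)\le\epsilon$.
\end{proof}

\subsubsection{Converse}
We first show that few cells can have large weights.
\begin{proof}[Proof of Theorem~\ref{thm:most}]
Let $\bw$ be the weight system from Theorem~\ref{thm:kraft}(b). Call $q\in\{\bar p:p\in\scL\}$ {\em exceptional at level $i$} if
\[
w_{S_i}(q)>e^{\tau}n^{-(d_{S_i}-i)/2}.
\]
By~\eqref{eq:kraft}, at most $e^{-\tau}n^{(d_{S_i}-i)/2}$ such points have a given marginal $b=q_{S_i^c}$.

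We now count the possible marginals. For $i<k$, regard $b$ as a source with components indexed by $S_i^c$. For $j>i$, its conditional entropy for the set $S_j\setminus S_i$ equals $H_{S_j}(q)-H_{S_i}(q)$, which is within $C/m$ of $R_{S_j}-R_{S_i}$. By~\eqref{eq:regular}, $b$ lies in a fixed compact set of sources that are regular for the chain $\{S_j\setminus S_i\}_{j>i}$. Lemma~\ref{lem:count}, applied to these sources with $U=S_i^c$, leaves at most
\[
C\,m^{|\calX_{S_i^c}|-1-(k-i)}
\]
possibilities for $b$. For $i=k$, the same bound follows by counting all $m$-types. Since $d_{S_i}+|\calX_{S_i^c}|-1=d$, at most $Ce^{-\tau}n^{(d-k)/2}$ points are exceptional at some level.

If $\bar p$ is not exceptional, then $a_S\le nR_S-\nu_S^{\calC}\log n+\tau$ for every $S\in\calC$. Dropping the other constraints from~\eqref{eq:profile} gives~\eqref{eq:most}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
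Let $\bR^*$ be the given point and take $M_l=\lceil e^{nR^*_{\{l\}}}\rceil$, so that $\bR\to\bR^*$. By Lemma~\ref{lem:count} with $U=[L]$ and the inverse function theorem, some neighborhood of $p^*$ in $\scK$ is mapped onto an open box by a bi-Lipschitz chart
\[
p\mapsto\big((H_S(p))_{S\in\calC},\,v\big),\qquad v\in\bbR^{d-k}.
\]
After shrinking the box, there is $\delta>0$ such that $R_S-H_S(p)\ge\delta$ on this neighborhood for all $S\notin\calC$ and large $n$.

Fix $T\in\calC$, a vector $\bnu$, a large $A$ and a constant $c$. In this proof, the threshold for $n$ may also depend on $\bnu$ and $c$. Suppose that a code of these sizes serves $(\bnu,c)$. Put
\[
\bz(p):=\sqrt n\,(\bR-\bH(p))-\frac{\bnu\log n+c\bone}{\sqrt n}.
\]
Then $\bR\in\scR_p(n,\epsilon;\bnu,c)$ if and only if $F_p(\bz(p))\ge1-\epsilon$.

{\em Many sources on the boundary}: Fix $v$. Set $\sqrt n(R_S-H_S(p))=A$ for $S\in\calC\setminus\{T\}$, and let $\sqrt n(R_T-H_T(p))$ run from $-A$ to $A$. For large $n$, this defines a path in $\scL$. The function $F_p(\bz(p))$ is continuous along the path, because $\bV(p)$ is continuous and has positive diagonal entries. If $A$ exceeds a constant depending on $\epsilon$ and $\scK$, this function starts below $1-\epsilon$ and ends above it. So the path contains a source $p_v$ at which it equals $1-\epsilon$, and then $\Pe(p_v)\le\epsilon$.

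Let $v$ range over a grid whose spacing is a sufficiently large multiple of $1/\sqrt n$. The sources $p_v$ then occupy at least $c_1n^{(d-k)/2}$ distinct cells, where $c_1>0$ depends only on the chart and the alphabets. In Theorem~\ref{thm:most}, choose $\tau$ with $Ce^{-\tau}<c_1$. This choice does not depend on $c$. Some $p=p_v$ then satisfies~\eqref{eq:most}. Write $\bz=\bz(p)$ and
\[
\bz':=\bz+\frac{(\bnu-\bnu^{\calC})\log n+(c+\tau)\bone}{\sqrt n}.
\]
For $S\notin\calC$ we have $z'_S\ge\delta\sqrt n/2$, so restoring these constraints in~\eqref{eq:most} has an exponentially small effect. Thus, with $C_2$ independent of $c$,
\begin{equation}\label{eq:contra}
F_p(\bz)=1-\epsilon,\qquad F_p(\bz')\ge1-\epsilon-\frac{C_2}{\sqrt n}.
\end{equation}

{\em The remainder}: Let $\bnu=\bnu^{\calC}$ and $c=c_0:=-\tau-2C_2/\gamma$. Lemma~\ref{lem:prelim}(d) gives $F_p(\bz')\le1-\epsilon-2C_2/\sqrt n$, contradicting~\eqref{eq:contra}. So no code of these sizes serves $(\bnu^{\calC},c_0)$.

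{\em The coefficients}: Suppose that $\bnu$ is attainable and that $\nu_T=\nu_T^{\calC}-2\eta$ with $\eta>0$. Put $t=\frac{\log n}{\sqrt n}$ and $\beta=2\eta+\max_S|\nu_S-\nu_S^{\calC}|$. Let $\psi(A)$ be the supremum of the densities of the $Z_S$ on $[A-1,\infty)$, over all $S$ and all sources in $\scK$. Since $\psi(A)\to0$, we may choose $A$ so large that also $2^L\beta\psi(A)\le\gamma\eta/2$. Let $c$ be the constant that attainability provides for this $A$.

For large $n$ we have $z_T'\le z_T-\eta t$. For $S\ne T$ we have $z_S-\eta t\ge A-1$ and $z'_S\le z_S-\eta t+\beta t$. Hence, by Lemma~\ref{lem:prelim}(d),
\[
F_p(\bz')\le F_p(\bz-\eta t\bone)+2^L\beta\psi(A)\,t\le1-\epsilon-\frac{\gamma\eta}{2}\,\frac{\log n}{\sqrt n}.
\]
This contradicts~\eqref{eq:contra} for large $n$.
\end{proof}

\appendices

\section{Proof of Proposition~\ref{prop:cross}}
For the upper bound, use the weights~\eqref{eq:weights}. Inequality~\eqref{eq:wbound} with $\calD=\{\{1\},\{1,2\}\}$, $t_{\{1\}}\le2n^\alpha$ and $t_{\{1,2\}}\le A$ gives
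\[
a_{\{1,2\}}\ge n(R_1+R_2)-\big(\tfrac{d-3}{2}+\alpha\big)\log n-C\log\log n .
\]
The other two constraints are slack. Indeed, $\sqrt n(R_1-H(X_1|X_2))\ge n^\alpha$, and $R_2-H(X_2|X_1)=I(X_1;X_2)+o(1)$ is bounded away from zero. Applying~\eqref{eq:wbound} with one-element chains shows that their coordinates in~\eqref{eq:profile} are at least $n^\alpha/2$. They therefore contribute $o(1/\sqrt n)$ to $E_{\bw}(p)$. The bound follows from Theorem~\ref{thm:kraft}(a), since $\mathrm Q$ is Lipschitz.

For the lower bound, take $\bw$ from Theorem~\ref{thm:kraft}(b). By~\eqref{eq:kraft}, at most $e^{-\tau}n^{(d-2)/2+\alpha}$ points $q$ have $w_{\{1,2\}}(q)>e^{\tau}n^{-(d-2)/2-\alpha}$. Outside their cells,
\[
a_{\{1,2\}}\le n(R_1+R_2)-\big(\tfrac{d-3}{2}+\alpha\big)\log n+\tau .
\]
Keep only this constraint in~\eqref{eq:profile}, and use the Lipschitz property again. \hfill$\square$

\section{Proof of Lemma~\ref{lem:bin}}\label{app:bin}
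Choose all values $f_l(\bx_l)$ independently and uniformly from $[M_l]$. Fix $Q$, $Q'$ and $S$ as in the lemma. Let $\Pi$ be the set of pairs $(\bx,\bx')\in\calT_Q\times\calT_{Q'}$ that differ exactly in the components in $S$. Let $N$ be the number of pairs in $\Pi$ that receive the same indices. The fraction to be bounded is at most $N/|\calT_Q|$, and
\[
\rvE N=|\Pi|\,e^{-nR_S}\le|\calT_Q|\,\lambda_S(Q')\le|\calT_Q| .
\]

For two pairs $(\bx,\bx')$ and $(\by,\by')$ in $\Pi$, let $U$ be the set of $l\in S$ with $\{\bx_l,\bx_l'\}=\{\by_l,\by_l'\}$. Under a uniformly random function, the collision events of two different unordered pairs are independent. So both pairs are counted in $N$ with probability $e^{-nR_S}e^{-nR_{S\setminus U}}$, and their indicators are uncorrelated if $U=\emptyset$.

Given $(\bx,\bx')$ and $U\ne\emptyset$, there are at most $2^{|U|}$ choices of $(\by_U,\by_U')$. There are then at most $|\calT_Q|/|\calT_{Q_U}|$ choices of $\by$. Since $\by'_{S^c}=\by_{S^c}$, there remain at most
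\[
\frac{|\calT_{Q'}|}{|\calT_{Q'_{S^c\cup U}}|}=e^{nR_{S\setminus U}}\lambda_{S\setminus U}(Q')
\]
choices of $\by'$. Using $|\calT_{Q_U}|\ge e^{\sqrt n}$, we obtain
\[
\var(N)\le\rvE N\sum_{\emptyset\ne U\subseteq S}2^{|U|}\frac{|\calT_Q|}{|\calT_{Q_U}|}\,\lambda_{S\setminus U}(Q')\le3^Le^{-\sqrt n}|\calT_Q|^2 .
\]
By Chebyshev's inequality, the claim fails for this triple with probability at most $3^Le^{-\sqrt n}(n+1)^{2|\calX|+2}$. There are at most $2^L(n+1)^{2|\calX|}$ triples. For large $n$, some choice of encoders therefore works for all of them. \hfill$\square$

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
The derivative of $H_S$ at $q$ in a zero-sum direction $v$ is $\langle h_S^q,v\rangle$. The directions that preserve $q_{U^c}$ form the orthogonal complement of the functions of $x_{U^c}$. With $h_\emptyset^q=0$, put
\[
g_j(x):=h_{S_j}^q(x)-h_{S_{j-1}}^q(x)=-\log q(x_{S_j\setminus S_{j-1}}|x_{S_j^c}).
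\]
We must show that no nontrivial combination $\sum_jc_jg_j$ is a function of $x_{U^c}$ alone. Suppose that one is, and let $j$ be the smallest index with $c_j\ne0$. Every $g_{j'}$ with $j'>j$ depends only on $x_{S_j^c}$, and so does every function of $x_{U^c}$. Hence $g_j$ depends only on $x_{S_j^c}$. This makes $X_{S_j\setminus S_{j-1}}$ conditionally uniform given $X_{S_j^c}$, contradicting~\eqref{eq:regular}.

For the count, fix a letter $x_U^0\in\calX_U$. A distribution $q$ is determined by $q_{U^c}$ and by the $d_U$ free coordinates $q(x)$ with $x_U\ne x_U^0$. At each point of $\scK$, the Jacobian of $(H_{S_j})_{j\le k}$ with respect to some $k$ free coordinates is invertible. By continuity of the Jacobian, the point has a convex neighborhood on which
\[
\max_j|H_{S_j}(q)-H_{S_j}(q')|\ge\|q-q'\|/C
\]
whenever $q$ and $q'$ have the same $U^c$-marginal and agree in the other $d_U-k$ free coordinates.

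For an $m$-type, those other coordinates take at most $(m+1)^{d_U-k}$ values. For each value, the types to be counted in this neighborhood lie within distance $2CD/m$ of one another, so their number is bounded. Finitely many such neighborhoods cover $\scK$. \hfill$\square$

\end{document}
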